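# Uncorrected Full Replay Is Provably Efficient in Adversarial Imitation Learning with General Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy *Adversarial Imitation Learning (AIL)* trains its discriminator on a replay buffer and ignores the mismatch between the buffer and the current policy. Chen et al. (2026) justified this for tabular and linear rewards when the buffer spans $o(\sqrt K)$ of the $K$ iterations, and left the full buffer open. We give an algorithm that uses the full buffer without correction and has regret $\tilde O(\sqrt K)$, apart from the error due to finitely many demonstrations, with one new trajectory per iteration. The reward class may be any class of bounded metric entropy, convex or not, and is accessed through one empirical risk minimization per iteration. The dynamics may be unknown, and no coverage, rank or eluder condition is needed. We also determine how much replay saves. If the discriminator is fitted on data from at most $N$ policies, then $\tilde\Theta(\varepsilon^{-2}+\varepsilon^{-4}/N)$ trajectories are necessary and sufficient for accuracy $\varepsilon$. The main idea is to regularize each policy toward its predecessors at all dyadic lags, which produces negative regret terms that cancel the distribution shift of the buffer.

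## 1 Introduction

*Imitation Learning (IL)* asks an agent to match an expert from demonstrations alone. *Adversarial Imitation Learning (AIL)* (Abbeel & Ng, 2004; Ho & Ermon, 2016) does this by alternating two steps. A discriminator finds a reward under which the expert looks better than the agent, and the agent improves its policy under that reward.

A discriminator fitted to the current policy needs a fresh batch of trajectories at every iteration. Off-policy methods such as Discriminator-Actor-Critic (Kostrikov et al., 2019) instead fit a neural classifier to samples from the whole replay buffer, with no importance weights. They need far fewer interactions in practice, although the discriminator now compares the expert with policies that the agent has abandoned.

Chen, Giammarino, Queeney and Paschalidis (2026) proposed an explanation: conservative policy updates keep the distribution shift small. Consider a tabular problem with $S$ states, $A$ actions and horizon $H$. With $B$ new trajectories per iteration and replay of the last $N$ policies, their regret bound after $K$ iterations is

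$$
\tilde O\Big(\sqrt{H^4S^2AK}+H^2A(N-1)\sqrt K+\sqrt{H^3SAK/(BN)}\Big).
$$

This is vacuous once $N$ reaches $\sqrt K$, and they pose the case $N=K$ as an open problem. Two further gaps separate the bound from practice. It requires rewards that are linear in their parameters. Also, no choice of $N$ improves its order in $K$ over $N=1$, so it does not establish a better rate for replay. We therefore ask: *can a general discriminator be trained on the entire uncorrected buffer at the optimal rate, and how many trajectories does replay save?* Our contributions are as follows.

1. We prove a regret bound of order $\sqrt K+K/\sqrt{BN}$ for every $N\le K$, plus the error due to finitely many demonstrations (Theorem 4.5). No term grows with $N$. Each reward is a single empirical risk minimizer on a random half of the buffer. The result covers nonconvex classes, the logistic loss and unknown dynamics.
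2. We prove a matching lower bound, which holds even for algorithms that reweight their data arbitrarily (Theorem 4.8). For discriminators trained by empirical risk minimization, replaying $N$ policies saves a factor of $N$, up to logarithms. The cost falls from $\varepsilon^{-4}$ trajectories on-policy to $\varepsilon^{-2}$ with full replay.
3. We show that a function that is small on the buffer is small under the current policy, up to a multiscale measure of policy drift (Theorem 4.2). We give a policy update whose regret contains that same drift with a negative sign (Lemma 4.1). Together these replace the structural assumptions usually needed to transfer guarantees from past data to a new policy.

## 2 Related Work

Finite-sample analyses of AIL usually treat reward learning as online learning. Shani et al. (2022) use mirror descent in tabular MDPs, and Xu et al. (2023) improve the tabular sample complexity. With general function approximation, Xu et al. (2024) obtain $\varepsilon^{-2}$ interaction complexity given a no-regret reward learner and a small generalized eluder coefficient. Zhou et al. (2026) obtain fast rates for a regularized objective, assuming a convex reward class and bounded eluder dimensions. Among off-policy methods, Kostrikov et al. (2020) change the objective, and Chang et al. (2024) reweight the buffer to represent a boosted ensemble. The latter single out the lack of a guarantee for uncorrected replay as a basic difficulty.

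A no-regret learner for a nonconvex class is a strong assumption. Exponential weights enumerates the class. The method of Suggala & Netrapalli (2020) perturbs the objective in parameter space, and its regret is polynomial in the Lipschitz constant of the parameterization. An oracle for *Empirical Risk Minimization (ERM)* does not make online learning efficient against arbitrary sequences (Hazan & Koren, 2016).

ERM on perturbed past data does suffice for i.i.d. inputs (Buzaglo & Hazan, 2026), and for inputs whose densities with respect to a common measure are at most $\kappa$ (Voitovych et al., 2026). The latter work is technically the closest to ours. Its regret scales with $\sqrt\kappa$, and for trajectory laws $\kappa$ can be $A^H$. Our proof of Theorem 4.3 follows its comparison between perturbed ERM and exponential weights, adapted here to subsampling and batches. Theorem 4.2 takes the place of its surprise lemma (see also Block et al., 2024). It likewise uses Maurey's method (Pisier, 1981), but needs no density bound. Random subsampling as a perturbation appears in Li & Tewari (2018).

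Our policy update develops the observation of Chen et al. (2026) that policy stability controls replay error. Negative regret terms between consecutive iterates are a standard tool in games (Syrgkanis et al., 2015), and regularization toward several earlier points appears in Allen-Zhu (2018). Zhang et al. (2024) control the trajectory of exponential weights at several scales in order to reuse samples in multi-distribution learning. Their learner samples each of finitely many distributions directly and reweights the data.

Finally, fitting a model to both expert and agent data is due to Ross & Bagnell (2012), and Ren et al. (2024) use it for imitation. Their analyses call for a no-regret model learner, whereas ours uses maximum likelihood. Offline methods (Chang et al., 2021) avoid interaction, but require pessimistic uncertainty estimates.

## 3 Preliminaries

We write $p[\varphi]$ for the expectation of $\varphi$ under $p$, and $\mathbb D_{\rm TV}$ and $\mathbb D_{\rm KL}$ for total variation distance and KL divergence. The letter $C$ denotes universal constants. For a failure probability $\delta\in(0,1)$, let $\iota=\log(4BK/\delta)$. In regret bounds, $\tilde O$ hides only universal constants and powers of $\iota$.

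**Reinforcement learning.** The MDP has a countable state space, $A$ actions, horizon $H$, initial law $\nu_1$ and transitions $P=\{P_h\}_{h<H}$. A policy $\pi$ induces a law $p^\pi$ on trajectories $x=(s_1,a_1,\dots,s_H,a_H)$. A reward $\mu=\{\mu_h\}_{h\le H}$ has $\mu_h(s,a)\in[0,1]$. We set $\mu(x)=\sum_h\mu_h(s_h,a_h)$ and $J(\pi,\mu)=p^\pi[\mu]$.

**Adversarial imitation learning.** The expert $\pi^E$ may be stochastic and history dependent. Its trajectory law is $p^E$. The agent receives $N_E$ independent demonstrations, with empirical law $\hat p^E$. Let

$$L(\pi,\mu)=J(\pi^E,\mu)-J(\pi,\mu).$$

The agent plays policies $\pi^1,\dots,\pi^K$ with trajectory laws $p^1,\dots,p^K$. The first is Markov and gives every action positive probability. We fix a number $D\ge\max\{1,\mathbb D_{\rm KL}(p^E\|p^1)\}$. If $\pi^1$ is uniform, this divergence is at most $H\log A$.

The agent has a reward class $\mathcal R$ and a penalty $\psi:\mathcal R\to[0,H]$, which may depend on the demonstrations.

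**Definition 3.1 (AIL Regret).**

$$\mathrm{Regret}_{\rm AIL}=\sup_{\mu\in\mathcal R}\sum_{k=1}^K\big(L(\pi^k,\mu)-\psi(\mu)\big).$$

For $\psi=0$ this is the regret of Shani et al. (2022) and Chen et al. (2026). In that case $\mathrm{Regret}_{\rm AIL}/K$ is the *imitation gap* $\sup_{\mu\in\mathcal R}L(\pi,\mu)$ of the uniform mixture $\pi$ of the iterates.

**Assumption 3.2.** Let $\rho=(BK)^{-2}$. For some $d\ge1$:

- $\mathcal R$ has a fixed partition into at most $e^d$ cells, such that $\max_h\|\mu_h-\mu'_h\|_\infty\le\rho$ and $|\psi(\mu)-\psi(\mu')|\le H\rho$ within each cell.
- The agent has a class $\mathcal P$ of at most $e^d$ transition models, and $P\in\mathcal P$.

For a bounded Lipschitz parameterization, such as a neural network, the first condition holds with $d$ equal to the number of parameters times a logarithmic factor. Known dynamics correspond to $\mathcal P=\{P\}$.

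**Remark.** The penalty allows for the logistic loss. Given classifiers $\phi_h(s,a)\in[\gamma,1-\gamma]$, put $c=\log(1/\gamma)$ and

$$\mu_h=-\tfrac1c\log(1-\phi_h),\qquad \psi(\mu)=-\tfrac1c\,\hat p^E\Big[\sum_h\log\big(4\phi_h(1-\phi_h)\big)\Big]\in[0,H].$$

The reward update (1) below is then logistic classification of demonstrations against replayed samples, as in Kostrikov et al. (2019).

## 4 Off-Policy Adversarial Imitation Learning with General Discriminators

The algorithm has a batch size $B\ge1$, a replay length $N\le K$ and a step size $\sigma>0$. The buffer is emptied every $N$ iterations, so at iteration $k$ it holds the last $N(k)=1+((k-1)\bmod N)$ batches. Thus $N=1$ is on-policy training and $N=K$ is full replay.

Let $q=1+\lfloor\log_2K\rfloor$, and set $\pi^t=\pi^1$ for $t\le1$. Define

$$c_j=\frac{2^{-j}}{6Hq}\quad(1\le j<q),\qquad c_0=1-\sum_{j=1}^{q-1}c_j\ge\frac56 .$$

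**Algorithm 1.** For $k=1,\dots,K$:

1. If $N(k)=1$, empty the buffer. Add $B$ independent trajectories of $\pi^k$. Write $\{x_i\}_{i\in\mathcal B_k}$ for the resulting buffer.
2. *Reward update.* Draw fresh independent fair bits $\omega_i\in\{0,1\}$, and compute
$$\mu^k\in\arg\max_{\mu\in\mathcal R}\sum_{i\in\mathcal B_k}\omega_i\big(\hat p^E[\mu]-\psi(\mu)-\mu(x_i)\big).\tag{1}$$
3. *Model update.* Let $\hat P^k\in\mathcal P$ maximize the likelihood of all transitions in the buffer and the demonstrations.
4. *Policy update.* Set $\bar\pi_h=\prod_{j=0}^{q-1}(\pi_h^{k+1-2^j})^{c_j}$ and $V_{H+1}=0$. For $h=H,\dots,1$, compute
$$
\begin{aligned}
Q_h&=\mu_h^k+\hat P_h^kV_{h+1},\\
V_h(s)&=\sigma^{-1}\log\sum_a\bar\pi_h(a|s)\,e^{\sigma Q_h(s,a)},\\
\pi_h^{k+1}(a|s)&=\bar\pi_h(a|s)\,e^{\sigma(Q_h(s,a)-V_h(s))}.
\end{aligned}\tag{2}
$$

In (1) we allow any solver that is deterministic given the history and $\omega$ and has additive error at most $H/(BK)$. Each iteration makes one ERM call, one maximum likelihood call and one regularized planning call. There are no importance weights or exploration bonuses.

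We state the ingredients of the analysis and deduce the main theorem from them. Their proofs are in the Appendix.

### 4.1 Convergent AIL with Full Replay

**Policy updates.** In the fitted model, (2) maximizes

$$J(\pi,\mu^k)-\sigma^{-1}\sum_jc_j\,\mathbb D_{\rm KL}(p^\pi\|p^{k+1-2^j}).$$

This is mirror descent with additional anchors at lags $2,4,8,\dots$. An anchor at lag $2^j$ adds $c_j2^jD/\sigma$ to the regret, so all the anchors together cost only a constant factor. In return, the regret contains a negative multiple of the *multiscale drift*

$$\Delta=\sum_{t=1}^K\sum_{j=0}^{q-1}2^{-j}\,\mathbb D_{\rm KL}(p^t\|p^{t-2^j}).$$

We measure the model error along a trajectory by

$$m^k(x)=\frac1H\sum_{h<H}\mathbb D_{\rm TV}\big(\hat P^k_h(\cdot|s_h,a_h),P_h(\cdot|s_h,a_h)\big)\in[0,1].$$

**Lemma 4.1.** *For every sequence of rewards and models, the update (2) satisfies*

$$\sum_{k=1}^KL(\pi^k,\mu^k)\le\frac{2D}\sigma+3\sigma H^4K-\frac{\Delta}{6Hq\sigma}+2H^2\sum_{k=1}^K\big(p^k[m^k]+p^E[m^k]\big).$$

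**Distribution shift.** The same quantity $\Delta$ controls how well the buffer represents the current policy. For a function $u$ of trajectories, write $\|u\|_k^2=\sum_{i\in\mathcal B_k}u(x_i)^2$. This sum is not normalized.

**Theorem 4.2.** *There are random variables $\chi_k\ge(BN)^{-1/2}$ with the following property. Let $\Psi$ be a family of at most $e^{3d}$ functions from trajectories to $[-1,1]$, which may depend on the demonstrations. With probability at least $1-\delta$,*

$$p^k[|u|]\le\chi_k\big(\|u\|_k+C\iota^2\sqrt d\big)\qquad\text{for all }k\le K\text{ and }u\in\operatorname{conv}\Psi,\tag{3}$$

$$\sum_{k=1}^K\chi_k^2\le\frac{C\iota^2}B\Big(\frac KN+\Delta\Big).\tag{4}$$

Since (3) is uniform in $u$, it applies to functions chosen after seeing the buffer. The proof uses likelihood ratios between policies, but the algorithm never computes them.

**Reward updates.** An empirical risk minimizer may jump between distant rewards, so we compare it with a Gibbs distribution on the same subsample. After averaging over $\omega$, their difference has $\|\cdot\|_k$ norm $O(d)$, however large the buffer is. So does the variance of the Gibbs distribution. Theorem 4.2 transfers both facts to the current policy, with the following result.

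**Theorem 4.3.** *With probability at least $1-\delta$,*

$$\mathrm{Regret}_{\rm AIL}\le\sum_{k=1}^KL(\pi^k,\mu^k)+\tilde O\Big(Hd\sum_{k=1}^K\chi_k+H\sqrt K+HK\sqrt{d/N_E}\Big).$$

**Model updates.** The error of maximum likelihood is also small on the buffer, and it transfers in the same way.

**Lemma 4.4.** *With probability at least $1-\delta$, for all $k\le K$,*

$$p^k[m^k]\le\tilde O(\sqrt d\,\chi_k),\qquad p^E[m^k]\le\tilde O\big(\sqrt{d/N_E}\big).$$

**Main result.** Let $\Gamma=Hd+H^2\sqrt d$.

**Theorem 4.5.** *Under Assumption 3.2, run Algorithm 1 with*

$$\sigma=\sqrt{\frac{D}{K(H^4+H\Gamma^2/B)}}.$$

*For every $B\ge1$ and $1\le N\le K$, with probability at least $1-\delta$,*

$$
\mathrm{Regret}_{\rm AIL}\le\tilde O\Bigg(\underbrace{\sqrt{\Big(H^4+\frac{H\Gamma^2}B\Big)DK}}_{\text{optimization}}+\underbrace{\frac{\Gamma K}{\sqrt{BN}}}_{\text{buffer size}}+\underbrace{H^2K\sqrt{\frac d{N_E}}}_{\text{demonstrations}}\Bigg).
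$$

*In particular, with full replay and one trajectory per iteration ($N=K$, $B=1$),*

$$\mathrm{Regret}_{\rm AIL}\le\tilde O\big(\Gamma\sqrt{HDK}+H^2K\sqrt{d/N_E}\big).$$

*Proof.* Apply (4), Theorem 4.3 and Lemma 4.4, each with failure probability $\delta/3$. Together with Lemma 4.1, the last two give

$$\mathrm{Regret}_{\rm AIL}\le\frac{2D}\sigma+3\sigma H^4K-\frac\Delta{6Hq\sigma}+\tilde O\Big(\Gamma\sum_k\chi_k+H\sqrt K+H^2K\sqrt{d/N_E}\Big).$$

By Cauchy–Schwarz and (4),

$$\sum_k\chi_k\le\tilde O\big(K/\sqrt{BN}+\sqrt{K\Delta/B}\big).$$

The inequality $a\sqrt\Delta-\Delta/b\le a^2b/4$ now removes the drift:

$$\tilde O\big(\Gamma\sqrt{K\Delta/B}\big)-\frac\Delta{6Hq\sigma}\le\tilde O\big(\sigma H\Gamma^2K/B\big).$$

Substituting $\sigma$ completes the proof. ∎

### 4.2 Sample Efficiency of Replay

In this subsection $\psi=0$, and we count the $BK$ trajectories that the agent generates. We suppress polynomial factors in $H$, $d$ and $D$. We assume that $d$ grows at most logarithmically in $1/\rho$, as it does for finite and parametric classes.

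**Corollary 4.6.** *Given $\tilde O(\varepsilon^{-2})$ demonstrations and any $N\ge1$, Algorithm 1 attains imitation gap $\varepsilon$ with high probability, using replay length at most $N$ and $\tilde O(\varepsilon^{-2}+\varepsilon^{-4}/N)$ trajectories.*

*Proof.* Take $K=\tilde O(\varepsilon^{-2})$ large enough, replay length $N'=\min\{N,K\}$, and $B=\lceil K/N'\rceil$. Theorem 4.5 gives gap at most $\varepsilon$, and $BK\le K+K^2/N'$. ∎

We next show that this trade-off is optimal among algorithms that learn about the expert through fitted discriminators.

**Definition 4.7.** An *ERM-based algorithm with budget $(K,n,T)$* knows the MDP and $\mathcal R$. It adaptively generates at most $T$ trajectories from policies of its choice. It accesses the demonstrations only through $K$ oracle calls.

In each call, it assigns arbitrary real weights $w_i$ to the demonstrations (by index) and to at most $n$ of its own trajectories. It receives a maximizer of $\sum_iw_i\mu(x_i)$ over $\mathcal R$, with ties broken in a fixed order. Finally it outputs a policy or a mixture of policies.

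The definition permits importance sampling, any replay distribution and any policy update. When $H=1$, Algorithm 1 with an exact solver is ERM-based with budget $(K,BN,BK)$.

**Theorem 4.8.** *There is a universal $c>0$ such that the following holds for all $K,n,T,N_E\ge1$. For every ERM-based algorithm with budget $(K,n,T)$, there is an instance on which its expected imitation gap is at least*

$$c\max\Big\{\frac1{\sqrt{K\log(2K)}},\ \frac1{\sqrt n}\Big\}.$$

*The instance has $H=1$ and $\log|\mathcal R|\le C\log(K+T+N_E)$, and the expert's KL divergence from the uniform policy is $\log2$.*

Consider an algorithm that collects $B$ trajectories per iteration and fits one discriminator to the last $N\le K$ batches. To guarantee gap $\varepsilon$, it needs both $K=\tilde\Omega(\varepsilon^{-2})$ and $BN=\Omega(\varepsilon^{-2})$. Combined with Corollary 4.6, the optimal number of trajectories is therefore

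$$BK=\tilde\Theta\Big(\frac1{\varepsilon^2}+\frac1{N\varepsilon^4}\Big).$$

Chen et al. (2026) suggested that an on-policy batch must be about $N$ times as large as an off-policy batch to achieve the same accuracy. For ERM-based discriminators, this holds up to logarithms over the whole range $1\le N\le K$. Off-policy correction cannot improve the dependence on $\varepsilon$ or $N$.

The lower bound counts trajectories whether the environment or a simulator produces them. It does not cover reward learners that keep their own memory of old data, such as online gradient ascent on a convex class.

## 5 Conclusion

We showed that a general discriminator can be trained on the entire uncorrected replay buffer at a rate that is optimal in $K$, up to logarithms. Among ERM-based methods, replay reduces the required number of trajectories from $\varepsilon^{-4}$ to $\varepsilon^{-2}$. The distribution shift is paid for by regularizing the policy toward its predecessors at logarithmically many lags.

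Our results are theoretical and concern Algorithm 1. They do not settle the behavior at $N=K$ of the particular projected gradient method of Chen et al. (2026). We have not optimized the dependence on $H$ and $d$, and we assume a realizable model class and exact regularized planning. Natural next questions are whether a model-free critic admits the same guarantee, and whether a single anchor suffices.

## References

- P. Abbeel and A. Ng. Apprenticeship learning via inverse reinforcement learning. *ICML*, 2004.
- A. Agarwal, S. Kakade, A. Krishnamurthy and W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*, 2020.
- Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.
- A. Block, A. Rakhlin and A. Shetty. On the performance of empirical risk minimization with smoothed data. *COLT*, 2024.
- G. Buzaglo and E. Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.
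- J. Chang, M. Uehara, D. Sreenivas, R. Kidambi and W. Sun. Mitigating covariate shift in imitation learning via offline data with partial coverage. *NeurIPS*, 2021.
- J. Chang, D. Sreenivas, Y. Huang, K. Brantley and W. Sun. Adversarial imitation learning via boosting. *ICLR*, 2024.
- Y. Chen, V. Giammarino, J. Queeney and I. Paschalidis. Provably efficient off-policy adversarial imitation learning with convergence guarantees. *TMLR*, 2026. arXiv:2405.16668.
- E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.
- J. Ho and S. Ermon. Generative adversarial imitation learning. *NeurIPS*, 2016.
- I. Kostrikov, K. Agrawal, D. Dwibedi, S. Levine and J. Tompson. Discriminator-Actor-Critic: Addressing sample inefficiency and reward bias in adversarial imitation learning. *ICLR*, 2019.
- I. Kostrikov, O. Nachum and J. Tompson. Imitation learning via off-policy distribution matching. *ICLR*, 2020.
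- Z. Li and A. Tewari. Sampled fictitious play is Hannan consistent. *Games and Economic Behavior*, 2018.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- J. Ren, G. Swamy, Z. S. Wu, J. A. Bagnell and S. Choudhury. Hybrid inverse reinforcement learning. *ICML*, 2024.
- S. Ross and J. A. Bagnell. Agnostic system identification for model-based reinforcement learning. *ICML*, 2012.
- L. Shani, T. Zahavy and S. Mannor. Online apprenticeship learning. *AAAI*, 2022.
- A. Suggala and P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. *ALT*, 2020.
- V. Syrgkanis, A. Agarwal, H. Luo and R. Schapire. Fast convergence of regularized learning in games. *NeurIPS*, 2015.
- S. Voitovych, A. Block, A. Rakhlin and A. Shetty. Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499, 2026.
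- T. Xu, Z. Li, Y. Yu and Z.-Q. Luo. Provably efficient adversarial imitation learning with unknown transitions. *UAI*, 2023.
- T. Xu, Z. Zhang, R. Chen, Y. Sun and Y. Yu. Provably and practically efficient adversarial imitation learning with general function approximation. *NeurIPS*, 2024.
- Z. Zhang, W. Zhan, Y. Chen, S. Du and J. Lee. Optimal multi-distribution learning. *COLT*, 2024.
- H. Zhou, S. Li, A. Braverman and W. Zhang. Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698, 2026.

## A Proofs of the Results in Section 4

The demonstrations are drawn before iteration 1. When a proof intersects a constant number of events, we rescale $\delta$ without comment.

### A.1 Proof of Lemma 4.1

**Step 1: the values are bounded.** We show by induction on $k$ that

$$|V_h|\le H\qquad\text{and}\qquad|\log\pi_h^{k+1}-\log\pi_h^k|\le3\sigma H.$$

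The second bound at earlier iterations, together with the convention for $t\le1$, gives

$$|\log\bar\pi_h-\log\pi_h^k|\le3\sigma H\sum_{j\ge1}c_j2^j\le\sigma/2.$$

Also $\sum_a\bar\pi_h(a|s)\le1$ by the weighted AM–GM inequality. Hence

$$\min_aQ_h(s,a)-\tfrac12\le V_h(s)\le\max_aQ_h(s,a).$$

Backward induction on $h$ yields $-(H-h+1)/2\le V_h\le H-h+1$, and so $Q_h\in[-H/2,H]$.

For fixed $s$, consider

$$\log\pi_h^{k+1}-\log\pi_h^k=(\log\bar\pi_h-\log\pi_h^k)+\sigma(Q_h-V_h)$$

as a function of the action. Its maximum and minimum differ by at most $\sigma+3\sigma H/2\le3\sigma H$. Both policies are probability vectors, so the maximum is nonnegative and the minimum is nonpositive. This completes the induction. In particular, all the $p^t$ have the same support and all divergences below are finite.

**Step 2: an identity for one iteration.** Let

$$b(x)=\sum_{h<H}\big((\hat P_h^k-P_h)V_{h+1}\big)(s_h,a_h).$$

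By Step 1, $|b|\le2H^2m^k$. Transition probabilities cancel in ratios of trajectory laws, so (2) gives

$$\frac1\sigma\sum_jc_j\log\frac{p^{k+1}(x)}{p^{k+1-2^j}(x)}=\sum_h\big(Q_h(s_h,a_h)-V_h(s_h)\big).$$

Under any policy $\pi$, including a history-dependent one, the expectation of the right side telescopes to $J(\pi,\mu^k)+p^\pi[b]-\nu_1[V_1]$. Take $\pi=\pi^E$ and $\pi=\pi^{k+1}$, and subtract. With $D_t=\mathbb D_{\rm KL}(p^E\|p^t)$, we obtain

$$L(\pi^{k+1},\mu^k)=\frac1\sigma\sum_jc_j\Big(D_{k+1-2^j}-D_{k+1}-\mathbb D_{\rm KL}(p^{k+1}\|p^{k+1-2^j})\Big)+p^{k+1}[b]-p^E[b].\tag{5}$$

**Step 3: summation.** Let $\tau=\mathbb D_{\rm TV}(p^{k+1},p^k)$. Then

$$L(\pi^k,\mu^k)\le L(\pi^{k+1},\mu^k)+H\tau,\qquad p^{k+1}[b]-p^E[b]\le2H^2\big(p^k[m^k]+p^E[m^k]+\tau\big).$$

By Pinsker's inequality and AM–GM, the terms in $\tau$ total at most

$$3H^2\tau\le\frac1{2\sigma}\mathbb D_{\rm KL}(p^{k+1}\|p^k)+\frac94\sigma H^4.$$

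We have $c_0-\frac12\ge\frac1{6Hq}$. So after this cost is absorbed into (5), the divergence at each lag $2^j$ still has a coefficient of at most $-2^{-j}/(6Hq\sigma)$. Summed over $k$, these terms contribute at most $-\Delta/(6Hq\sigma)$.

Finally, $D_t\ge0$ for all $t$ and $D_t\le D$ for $t\le1$. Therefore $\sum_k(D_{k+1-2^j}-D_{k+1})\le2^jD$. Since $\sum_jc_j2^j\le2$, the lemma follows. ∎

### A.2 Proof of Theorem 4.2

The ordinary importance weight $p^k/p^t$ on batch $t$ is unsuitable for a martingale argument, because $p^k$ depends on that batch. We instead dominate $p^k$ using weights that are determined before the batch is drawn.

**Step 1: predictable weights.** Fix $k$ and let $r=\lfloor\log_2N(k)\rfloor$. For $0\le j\le r$, let

$$I_j=\{k-2^j+1,\dots,k\},\qquad\bar p_j=2^{-j}\sum_{t\in I_j}p^t.$$

All batches indexed by $I_r$ are in the buffer. We have $\bar p_0=p^k$ and, for $j<r$,

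$$\bar p_j-\bar p_{j+1}=2^{-j-1}\sum_{t\in I_j}(p^t-p^{t-2^j}).$$

On the common support of the $p^t$, define

$$w_{k,t}(x)=2^{-r}\mathbf 1\{t\in I_r\}+\sum_{j<r}2^{-j-1}\mathbf 1\{t\in I_j\}\Big(1-\frac{p^{t-2^j}(x)}{p^t(x)}\Big)_+.$$

Telescoping over $j$ and taking positive parts gives the pointwise inequality

$$p^k\le\sum_tw_{k,t}\,p^t.\tag{6}$$

The function $w_{k,t}$ depends only on $k$, $t$ and $p^1,\dots,p^t$, so it is determined before batch $t$. It vanishes for $t\notin I_r$. For $t\in I_r$, let $j_0$ be the least $j$ with $t\in I_j$. Then

$$2^{-r}\le w_{k,t}\le2^{-j_0}\le\frac1{k-t+1}.\tag{7}$$

Let $t(i)$ be the iteration at which $x_i$ was collected, and define

$$\chi_k^2=\frac1{B^2}\sum_{i\in\mathcal B_k}\Big(w_{k,t(i)}(x_i)^2+p^{t(i)}[w_{k,t(i)}^2]\Big).$$

By (7), $(BN)^{-1/2}\le\chi_k\le2$.

**Step 2: proof of (4).** For $z>0$ we have $(1-z)_+^2\le2(z-1-\log z)$. Therefore, for laws $p,p'$ with the same support,

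$$p\big[(1-p'/p)_+^2\big]\le2\,\mathbb D_{\rm KL}(p\|p').$$

The definition of $w_{k,t}$ has at most $q$ terms, so Cauchy–Schwarz gives

$$\sum_tp^t[w_{k,t}^2]\le q\Big(\frac2{N(k)}+\sum_{j<r}4^{-j}\sum_{t\in I_j}\mathbb D_{\rm KL}(p^t\|p^{t-2^j})\Big).$$

A given $t$ lies in $I_j$ for at most $2^j$ values of $k$. Also $\sum_k1/N(k)\le\lceil K/N\rceil(1+\log N)$. Hence

$$\sum_{k,t}p^t[w_{k,t}^2]\le C\iota^2(K/N+\Delta).\tag{8}$$

For the empirical part of $\chi_k^2$, let $Z_i=\sum_kw_{k,t(i)}(x_i)^2$. By (7), $Z_i\in[0,2]$. Write $\mathbb E_i$ for expectation conditional on everything before $x_i$. By convexity, $\mathbb E_ie^{Z_i/2}\le\exp(\mathbb E_iZ_i)$. Markov's inequality for the resulting supermartingale gives, with probability at least $1-\delta$,

$$\sum_iZ_i\le2\sum_i\mathbb E_iZ_i+2\log(1/\delta)=2B\sum_{k,t}p^t[w_{k,t}^2]+2\log(1/\delta).$$

Together with (8) and $K/N\ge1$, this proves (4).

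**Step 3: concentration for one function.** Define the linear functional

$$M_k(\varphi)=\frac1B\sum_{i\in\mathcal B_k}\Big(p^{t(i)}[w_{k,t(i)}\varphi]-w_{k,t(i)}(x_i)\varphi(x_i)\Big).$$

By (7), $|M_k(\varphi)|\le C\iota\|\varphi\|_\infty$. By (6) and Cauchy–Schwarz,

$$p^k[|u|]\le\chi_k\|u\|_k+M_k(|u|).\tag{9}$$

Condition on the demonstrations and fix $\varphi$ with $|\varphi|\le a$. Put $X_i=w_{k,t(i)}(x_i)\varphi(x_i)/B$. The inequality $e^{z-z^2/2}\le1+z+z^2/2$ holds for all real $z$. For $\lambda>0$, it implies

$$\mathbb E_i\exp\Big(\lambda(\mathbb E_iX_i-X_i)-\tfrac{\lambda^2}2\big(X_i^2+\mathbb E_iX_i^2\big)\Big)\le1.$$

So for fixed $\lambda,y>0$, with probability at least $1-e^{-y}$,

$$M_k(\varphi)\le\lambda a^2\chi_k^2/2+y/\lambda.$$

Apply this with $\lambda=\sqrt y/(a\zeta)$ for each power of two $\zeta\in[(BK)^{-1/2},4]$. One such $\zeta$ lies in $[\chi_k,2\chi_k]$. Consequently,

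$$\mathbb P\big(M_k(\varphi)>3a\chi_k\sqrt y\big)\le C\iota e^{-y}.\tag{10}$$

**Step 4: uniformity over the convex hull.** Given $u\in\operatorname{conv}\Psi$, let $U_1,U_2,\dots$ be i.i.d. elements of $\Psi$ with mean $u$. Let $\bar U_l$ be the average of the first $2^l$ of them. Set

$$G_0=|U_1|,\qquad G_l=|\bar U_l|-|\bar U_{l-1}|\quad(l\ge1).$$

Let $\tilde G_l$ be $G_l$ clipped to $[-a_l,a_l]$, where $a_l=\sqrt{2\iota/2^l}$. Clipping leaves $G_0$ unchanged. For $l\ge1$ and each $x$, Hoeffding's inequality gives

$$\mathbb P_U\big(|G_l(x)|>a_l\big)\le\mathbb P_U\big(|\bar U_l(x)-\bar U_{l-1}(x)|>a_l\big)\le2e^{-\iota}.$$

Take $l_*=\lceil\log_2(BK)\rceil$. Since $|G_l|\le1$ and $\mathbb E_U|\bar U_{l_*}(x)-u(x)|\le2^{-l_*/2}$,

$$\Big\|\,|u|-\sum_{l=0}^{l_*}\mathbb E_U\tilde G_l\Big\|_\infty\le2^{-l_*/2}+2l_*e^{-\iota}\le\frac C{\sqrt{BK}}\le C\chi_k.\tag{11}$$

The function $\tilde G_l$ belongs to a family of at most $|\Psi|^{2^l}$ functions, and this family does not depend on $u$. Apply (10) to each member with $a=a_l$ and $y=3d\,2^l+C\iota$, and take a union bound over the members, $l$ and $k$. With probability at least $1-\delta$, every member satisfies

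$$M_k(\tilde G_l)\le3\chi_k\sqrt{2\iota(3d+C\iota)}\le C\iota\sqrt d\,\chi_k.$$

By linearity and (11), $M_k(|u|)\le C\iota^2\sqrt d\,\chi_k$ for all $u$ and $k$ simultaneously. Substituting in (9) proves (3). ∎

### A.3 Proof of Theorem 4.3

Let $\mathcal F$ contain one representative from each cell of $\mathcal R$. Define

$$\ell_x(\mu)=\frac{\hat p^E[\mu]-\psi(\mu)-\mu(x)}{2H}\in[-1,1],\qquad g_k(\mu)=\mathbb E_{x\sim p^k}\,\ell_x(\mu).$$

Within a cell, $\ell_x$ varies by at most $2\rho$.

At iteration $k$, let $Y_\omega=\sum_{i\in\mathcal B_k}\omega_i\ell_{x_i}$, viewed as a function on $\mathcal F$. Let $f^k(\omega)$ be the representative of the solver's output. Then

$$Y_\omega(f^k(\omega))\ge\max_{\mathcal F}Y_\omega-\eta,\qquad\text{where }\eta=\frac3{BK}.\tag{12}$$

For $Y:\mathcal F\to\mathbb R$, let

$$\Lambda(Y)=\log\Big(\frac1{|\mathcal F|}\sum_{f\in\mathcal F}e^{Y(f)}\Big).$$

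Write $\langle\cdot\rangle_Y$, $\operatorname{Var}_Y$ and $\operatorname{Cov}_Y$ for moments under the Gibbs distribution proportional to $e^Y$. We use three elementary facts.

- $\Lambda$ is convex, and $\max Y-d\le\Lambda(Y)\le\max Y$.
- In direction $Z$, the derivative of $\Lambda(Y)$ is $\langle Z\rangle_Y$, and the derivative of $\langle Z'\rangle_Y$ is $\operatorname{Cov}_Y(Z',Z)$.
- If $\|Y-Y'\|_\infty\le1$, the two Gibbs distributions are within a factor $e^2$ of each other. Hence $\operatorname{Var}_{Y'}(Z)\le e^2\operatorname{Var}_Y(Z)$ for every $Z$.

Define two functions of a trajectory $x$:

$$u_k(x)=\mathbb E_\omega\big[\langle\ell_x\rangle_{Y_\omega}-\ell_x(f^k(\omega))\big],\qquad v_k(x)=\mathbb E_\omega\operatorname{Var}_{Y_\omega}(\ell_x).$$

**Step 1: $u_k$ and $v_k$ are small on the buffer.** Fix the history and the buffer, and let $\xi_i=2\omega_i-1$. Set

$$F=\Lambda(Y_\omega),\qquad\alpha_i=\langle\ell_{x_i}\rangle_{Y_\omega},\qquad\beta_i=\mathbb E_\omega[\xi_i\alpha_i].$$

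Define their counterparts for the solver by

$$F^\circ=\max_{\mathcal F}Y_\omega,\qquad\alpha_i^\circ=\ell_{x_i}(f^k(\omega)),\qquad\beta_i^\circ=\mathbb E_\omega[\xi_i\alpha_i^\circ].$$

For any vector $z$, the sub-Gaussian maximal inequality gives

$$\sum_iz_i\beta_i\le\mathbb E_\omega\max_{f\in\mathcal F}\sum_iz_i\xi_i\ell_{x_i}(f)\le\sqrt{2d}\,\|z\|_2.$$

Thus $\|\beta\|_2\le\sqrt{2d}$, and likewise $\|\beta^\circ\|_2\le\sqrt{2d}$.

Fix all bits except $\omega_i$, and display its value as an argument. By convexity,

$$\alpha_i(0)\le F(1)-F(0)\le\alpha_i(1).$$

By (12),

$$\alpha_i^\circ(0)-\eta\le F^\circ(1)-F^\circ(0)\le\alpha_i^\circ(1)+\eta.$$

In each display, subtract the midpoint of the two bounds and average over the other bits. This gives

$$\big|2\mathbb E_\omega[\xi_iF]-\mathbb E_\omega\alpha_i\big|\le\beta_i,\qquad\big|2\mathbb E_\omega[\xi_iF^\circ]-\mathbb E_\omega\alpha_i^\circ\big|\le\beta_i^\circ+\eta.$$

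Since $u_k(x_i)=\mathbb E_\omega[\alpha_i-\alpha_i^\circ]$, it follows that

$$|u_k(x_i)|\le2\big|\mathbb E_\omega[\xi_i(F-F^\circ)]\big|+|\beta_i|+|\beta_i^\circ|+\eta.$$

The $\xi_i$ are orthonormal and $|F-F^\circ|\le d$. Bessel's inequality therefore yields

$$\|u_k\|_k\le2d+2\sqrt{2d}+\eta\sqrt{BK}\le Cd.$$

For $v_k$, let $Y'=Y_\omega-\omega_i\ell_{x_i}$. For either value of $\omega_i$,

$$\alpha_i(1)-\alpha_i(0)=\int_0^1\operatorname{Var}_{Y'+t\ell_{x_i}}(\ell_{x_i})\,dt\ge e^{-2}\operatorname{Var}_{Y_\omega}(\ell_{x_i}).$$

Hence $0\le v_k(x_i)\le2e^2\beta_i$, and $\|v_k\|_k\le C\sqrt d$.

**Step 2: transfer to the current policy.** Let $\Psi$ consist of the functions $x\mapsto(\ell_x(f)-\ell_x(f'))/2$ and their squares, for $f,f'\in\mathcal F$. It has at most $2e^{2d}\le e^{3d}$ elements and depends only on the demonstrations. Both $u_k/2$ and $v_k/2$ lie in $\operatorname{conv}\Psi$. By (3) and Step 1, with probability at least $1-\delta$,

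$$p^k[|u_k|]+p^k[v_k]\le C\iota^2d\,\chi_k\qquad\text{for all }k.\tag{13}$$

**Step 3: growth of the potential.** Let $\Phi_k=\mathbb E_\omega\Lambda(Y_\omega)$, and let $\Phi_k^-$ be the same quantity with batch $k$ omitted. Thus $\Phi_k^-=0$ if $N(k)=1$, and $\Phi_k^-=\Phi_{k-1}$ otherwise. By convexity,

$$\Phi_k-\Phi_k^-\le\sum_{i:\,t(i)=k}\mathbb E_\omega\big[\omega_i\langle\ell_{x_i}\rangle_{Y_\omega}\big].\tag{14}$$

In the rest of this step, $\mathbb E$ is conditional on the history before batch $k$. Fix $i$ in that batch, let $Y'=Y_\omega-\omega_i\ell_{x_i}$, and draw an independent $x\sim p^k$. The variables $Y'$, $\omega_i$, $x_i$ and $x$ are conditionally independent, and $x_i$ has the same law as $x$. Therefore

$$\mathbb E\big[\omega_i\langle\ell_{x_i}\rangle_{Y_\omega}\big]=\tfrac12\,\mathbb E\langle\ell_x\rangle_{Y'+\ell_x},\qquad\mathbb E\langle g_k\rangle_{Y_\omega}=\mathbb E\langle\ell_x\rangle_{Y'+\omega_i\ell_{x_i}}.$$

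Interpolate along $Y^{(t)}=Y'+t\ell_x+(1-t)\omega_i\ell_{x_i}$, which stays within sup-distance $1$ of $Y'$. We obtain

$$
\begin{aligned}
\langle\ell_x\rangle_{Y'+\ell_x}-\langle\ell_x\rangle_{Y'+\omega_i\ell_{x_i}}
&=\int_0^1\operatorname{Cov}_{Y^{(t)}}(\ell_x,\ \ell_x-\omega_i\ell_{x_i})\,dt\\
&\le e^2\Big(\tfrac32\operatorname{Var}_{Y'}(\ell_x)+\tfrac12\operatorname{Var}_{Y'}(\ell_{x_i})\Big).
\end{aligned}
$$

The last expression has expectation

$$2e^2\,\mathbb E\operatorname{Var}_{Y'}(\ell_x)\le2e^4\,\mathbb E\operatorname{Var}_{Y_\omega}(\ell_x)=2e^4\,\mathbb E\,p^k[v_k].$$

Moreover, $\mathbb E_\omega\langle g_k\rangle_{Y_\omega}=\mathbb E_\omega g_k(f^k(\omega))+p^k[u_k]$ by the definition of $u_k$.

Write $f^k$ for the representative of the realized reward $\mu^k$. Combining these facts with (14), the variable

$$R_k=\frac2B(\Phi_k-\Phi_k^-)-g_k(f^k)-p^k[u_k]-2e^4p^k[v_k]$$

has nonpositive conditional mean. It also satisfies $|R_k|\le C$. By Azuma's inequality, with probability at least $1-\delta$,

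$$\sum_kR_k\le C\sqrt{K\iota}.\tag{15}$$

**Step 4: comparison with a fixed reward.** For every $f\in\mathcal F$,

$$\Phi_k\ge\tfrac12\sum_{i\in\mathcal B_k}\ell_{x_i}(f)-d.$$

The increments $\Phi_k-\Phi_k^-$ telescope between successive emptyings of the buffer. Applying the last bound at the end of each of these $\lceil K/N\rceil$ periods gives

$$\frac2B\sum_k(\Phi_k-\Phi_k^-)\ge\frac1B\sum_{i=1}^{BK}\ell_{x_i}(f)-\frac{4dK}{BN}.$$

By Azuma's inequality and a union bound, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies

$$\frac1B\sum_{i=1}^{BK}\ell_{x_i}(f)\ge\sum_kg_k(f)-C\sqrt{K(d+\iota)/B}.$$

Since $\sum_k\chi_k\ge K/\sqrt{BN}$, the error terms in the last two displays are $\tilde O(d\sum_k\chi_k)$. With (13) and (15), we conclude that

$$\max_{f\in\mathcal F}\sum_kg_k(f)\le\sum_kg_k(f^k)+\tilde O\Big(d\sum_k\chi_k+\sqrt K\Big).\tag{16}$$

Finally,

$$2Hg_k(f)=L(\pi^k,f)-\psi(f)+(\hat p^E-p^E)[f].$$

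By Hoeffding's inequality, with probability at least $1-\delta$ the last term has absolute value at most $CH\sqrt{(d+\iota)/N_E}$ for all $f\in\mathcal F$. Replacing a reward by its representative changes $L-\psi$ by at most $3H\rho$. Multiplying (16) by $2H$ and using $\psi(\mu^k)\ge0$ proves the theorem. ∎

### A.4 Proof of Lemma 4.4

We use the standard martingale argument for maximum likelihood (see Agarwal et al., 2020). Fix $k$ and $P'\in\mathcal P$. List the transitions $(h,s,a,s')$ of the demonstrations and of buffer $k$ in the order in which they were generated. For each, put

$$\mathfrak h^2=1-\sum_{y}\sqrt{P'_h(y|s,a)P_h(y|s,a)}.$$

Conditional on everything before $s'$, the ratio $\sqrt{P'_h(s'|s,a)/P_h(s'|s,a)}$ has mean $1-\mathfrak h^2\le e^{-\mathfrak h^2}$. So the product of $e^{\mathfrak h^2}\sqrt{P'/P}$ over the list has mean at most one. By Markov's inequality and a union bound, with probability at least $1-\delta$, for all $k$ and $P'$,

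$$\sum\mathfrak h^2\le\frac12\sum\log\frac P{P'}+\log\frac{K|\mathcal P|}\delta.$$

For $P'=\hat P^k$, the sum on the right is nonpositive. Since $\mathbb D_{\rm TV}^2\le2\mathfrak h^2$, Jensen's inequality gives

$$\|m^k\|_k^2+N_E\,\hat p^E[(m^k)^2]\le2(d+\iota).$$

The function $m^k$ belongs to a fixed family of at most $e^d$ functions, one for each model. Applying (3) to this family proves the first claim. For the second, Hoeffding's inequality over the same family gives

$$p^E[m^k]\le\hat p^E[m^k]+C\sqrt{(d+\iota)/N_E}\le C\sqrt{(d+\iota)/N_E}.\qquad∎$$

### A.5 Proof of Theorem 4.8

For $y,b\in\{0,1\}^r$, let $W_y(b)=(-1)^{y\cdot b}$. For every $v:\{0,1\}^r\to\mathbb R$, Parseval's identity gives

$$\max_y\Big|\sum_bv(b)W_y(b)\Big|\ge\|v\|_2.\tag{17}$$

We construct one family of instances for each term of the bound. Both reward classes contain a constant, so all imitation gaps are nonnegative.

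**The number of calls.** Take one state and action set $\{0,1\}^r$, so that $A=2^r$. Let $\mathcal R=\{(1\pm W_y)/2\}_y$, which has $2A$ elements. Split the actions into $A/2$ pairs and select one action from each pair independently and uniformly. The expert is uniform on the selected actions, so its divergence from the uniform policy is $\log2$.

Fix an action distribution $p$. On each pair, $p^E$ equals $(2/A,0)$ or $(0,2/A)$. At least one of these is at squared Euclidean distance at least $2/A^2$ from the restriction of $p$ to the pair. So each pair independently contributes at least $2/A^2$ to $\|p-p^E\|_2^2$ with probability at least $1/2$.

By Hoeffding's inequality, at least $A/8$ pairs do so, except with probability $e^{-A/16}$. In that case (17) shows that $p$ has imitation gap at least

$$\tfrac12\|p-p^E\|_2\ge\frac1{4\sqrt A}.$$

Now condition on the algorithm's random seed, including the randomness of its rollouts. This seed is independent of the expert. The output is then a function of the $K$ oracle answers, so it lies in a fixed set of at most $(2A)^K$ distributions.

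Choose a power of two $A\le CK\log(2K)$ with $(2A)^Ke^{-A/16}\le1/2$. By a union bound, with probability at least $1/2$ every possible output has gap at least $1/(4\sqrt A)$. Hence some expert forces an expected gap of at least $1/(8\sqrt A)$.

**The number of trajectories per call.** Let the state be uniform on $\{0,1\}^r$, where $r$ is the least integer with $2^r\ge(T+N_E)^2$. The actions are $\pm1$. The expert always plays $z\in\{\pm1\}$, so its divergence from the uniform policy is again $\log2$. With $\theta=1/(4\sqrt n)$, let

$$\mathcal R=\Big\{\frac{1\pm W_y(s)}2\Big\}_y\cup\Big\{\frac{1\pm\theta a}2\Big\}.$$

Draw the states of all demonstrations and rollouts in advance. With probability at least $1/2$ they are distinct, and we work on this event.

Consider a call with weight vector $w\ne0$, and put $M=\max_y|\sum_iw_iW_y(s_i)|$. By (17), $M\ge\|w\|_2>0$. Taking $y=0$ gives $M\ge|\sum_iw_i|$. All demonstrations have the same action, and at most $n$ of the agent's own trajectories have nonzero weight. Therefore

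$$
\Big|\sum_iw_ia_i\Big|\le\Big|\sum_{i\text{ expert}}w_i\Big|+\sum_{i\text{ agent}}|w_i|\le\Big|\sum_iw_i\Big|+2\sqrt n\,\|w\|_2\le3\sqrt n\,M.
$$

Thus $\theta|\sum_iw_ia_i|<M$. The oracle returns a reward that depends only on the state, and which one it returns does not depend on $z$. If $w=0$, the answer is determined by the tie-breaking order alone.

Couple the runs for $z=1$ and $z=-1$ by using the same states and seed. By induction over the calls, they receive the same answers and output the same policy. Let $\bar a$ be the mean action of that policy. Against expert $z$, the reward $(1+\theta za)/2$ shows that the gap is at least $\theta(1-z\bar a)/2$. The average of this quantity over $z$ is $\theta/2$.

The states are distinct with probability at least $1/2$, so one of the two experts forces an expected gap of at least $\theta/4=1/(16\sqrt n)$. Taking the harder of the two families proves the theorem. ∎
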